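# Lattice Hardness of Implicit Data Assimilation with Gaussian Forecasts and Accurate Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlled-flow filters are designed for many-to-one observations, and their error bounds contain a residual for the learned control. We show that no polynomial-cost method can remove this error in general, assuming that learning with errors (LWE) is hard for polynomial-size circuits. We consider an $n$-dimensional state, coordinatewise sensors with finitely many inverse branches, and $\Theta(n/\log n)$ generic linear sensors, all with sufficiently small inverse-polynomial noise. The Bayesian filter then has vanishing mean-square error. Under a fourth-moment bound and over polynomial horizons, however, no efficient filter improves appreciably on the best estimator that knows the forecast and ignores the linear sensors. The gap occurs already for a standard Gaussian forecast and data drawn from the model. The same argument gives a statistical–computational gap for real phase retrieval with an i.i.d. Gaussian matrix. With $n+\lfloor n/(3\log n)\rfloor$ measurements and noise $n^{-3}$, a unit-scale Gaussian signal can be recovered up to sign, but under LWE every efficient estimator has error bounded away from zero.

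***Keywords:*** data assimilation, ensemble filtering, phase retrieval, learning with errors, statistical–computational gaps

## 1 Introduction

Data assimilation combines the forecast of a dynamical model with incomplete measurements of its state. When the forecast is Gaussian and the measurements are linear with Gaussian noise, the Kalman update does this exactly in polynomial time. Many instruments are not of this kind. An intensity sensor, for example, reports a magnitude and loses the sign, so that $n$ such readings leave $2^n$ candidate states.

Li, Zhao and Li [1] treat these observations as *implicit data assimilation*. They write the analysis law as a tilt $\pi^{\mathrm a}\propto\pi^{\mathrm f}\mathrm e^{-J}$ of the forecast law. Their Ensemble Controlled-flow Filter (EnCF) samples the tilt with a diffusion whose control is learned by adjoint matching [2]. The one-step error is split among the base flow, the control, the energy and the discretization, and the control term is left as a residual. Whether the method can scale therefore depends on a question that the decomposition leaves open: can an accurate analysis be computed at polynomial cost?

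The most favorable setting for this question has a known Gaussian forecast, an explicit coordinatewise energy, and observations generated by the model. We show that the answer is negative even there, provided that the sensors are accurate and the standard LWE assumption holds. The obstruction applies to every polynomial-cost algorithm, and it concerns the error of the analysis mean as well as sampling.

The reason is that the Bayesian filter can use every digit of an accurate measurement to select among the inverse branches. An efficient filter can use only $O(\log n)$ digits, with a constant that does not grow as the accuracy improves. We prove this by hiding an LWE matrix in the low-order digits of the observation operator.

The paper makes four contributions. All lower bounds assume LWE and noise levels that are at least inverse-polynomial in $n$.

1. **Usable information.** For a state with binary ambiguities, a generic measurement is computationally indistinguishable from one that carries $O(\log n)$ nats (Lemma 4.3).
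2. **A lower bound for all efficient filters.** For any dynamics with additive Gaussian noise and bounded fourth moments, and any coordinatewise sensor, $\gamma n/\log n$ generic linear sensors improve on the local risk by only $O(\sqrt\gamma)$ over polynomial horizons (Theorem 4.5). With accurate, finitely branched sensors, the Bayesian error tends to zero (Theorem 4.2).
3. **Sensor count.** For magnitude observations of a standard Gaussian state, we bound the number of linear sensors that an efficient estimator needs from both sides. The bounds match asymptotically as the random part of the design becomes small (Theorem 5.1).
4. **Gaussian phase retrieval.** We prove a statistical–computational gap for noisy real phase retrieval with $n+\Theta(n/\log n)$ i.i.d. Gaussian measurements (Theorem 5.2). To our knowledge, this is the first such gap for dense phase retrieval under a standard complexity assumption.

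## 2 Background and related work

The classical obstruction to nonlinear filtering in high dimension is weight degeneracy [3]. It concerns importance sampling and does not constrain transport methods. Error analyses of transport filters [1, 4] express the error through approximation and estimation terms, and do not bound the cost of training. Positive results are known under locality, for weakly coupled dynamics [5] and for static inference on amenable graphs with side information [6]. The linear sensors considered here are nonlocal.

Gupta et al. [7] prove that posterior sampling can be cryptographically hard. Their observation is linear, and their prior is built from a one-way function. In our setting the prior can be standard Gaussian and the observation operator is random.

For noiseless real phase retrieval with Gaussian measurements, recovery becomes possible at about $n$ measurements, whereas approximate message passing needs about $1.128n$ [8]. Lattice reduction succeeds with $n+1$ measurements if the noise is zero or exponentially small [9, 10]. Song, Zadik and Bruna [10] obtain hardness at inverse-polynomial noise for *periodic* sensors, using continuous LWE [11]. Their argument relies on the periodicity, which the absolute value lacks.

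The closest hardness results are those of Gupte, Vafa and Vaikuntanathan for sparse regression [12], and of Vafa and Vaikuntanathan for perceptrons and number partitioning [13]. With Gaussian matrices, both concern regimes with many solutions. Here the state is identifiable.

We use two tools from cryptography. The first is the replacement of a uniform matrix by a *lossy* LWE matrix [14–16]. The second is the lifting of a random coset to a Gaussian variable [17, 18]. The new step is to adapt the lossy matrix to the ambiguity actually left by the sensor, and to pay for the high-order digits of the measurements in entropy. No modular structure is then needed in the observation model.

## 3 Implicit assimilation with auxiliary sensors

We now specify the filtering problem and the class of algorithms. Logarithms are natural, and limits are taken as $n\to\infty$.

### 3.1 The observation model

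The state $X_t\in\mathbb R^n$ and the observations at cycle $t\ge1$ satisfy
$$
X_t=\Theta_t+\beta\xi_t,\quad \Theta_t=F_t(X_{t-1};\eta_t),\qquad
Y_t^j\sim g(\cdot\mid X_t^j),\qquad Z_t=MX_t+\sigma\zeta_t\in\mathbb R^m. \tag{1}
$$
The vectors $\xi_t,\zeta_t$ are standard Gaussian, the model noise $\eta_t$ is arbitrary, and all noises are independent. We call $g$ the *local sensor* and the rows of $M$ the *auxiliary sensors*. We take
$$
m=\lfloor\gamma n/\log n\rfloor,\qquad M=M_0+n^{-1/2}\Gamma, \tag{2}
$$
where $\Gamma$ has i.i.d. standard Gaussian entries. It is drawn once, independently of everything else, and $M$ is shown to the filter.

The deterministic part $M_0$ is arbitrary, subject to its rows having norm at most $n^{b-1/2}$. We call $b\ge0$ the *design exponent*. A purely Gaussian design has $b=0$. Large $b$ describes a prescribed operator with a small random perturbation, as in smoothed analysis [19]. The constants $\gamma>0$ and $b$ are fixed, while $F_t,\beta,g,\sigma,M_0$ may depend on $n$.

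**Assumption 3.1** (Moments). There is a constant $K\ge1$ such that $\mathbb E(X_t^j)^4\le K$ for all $n$, $j$ and $t\ge1$.

**Definition 3.2** (Branches and local risk). The local sensor has *$B$ branches with accuracy $n^{-a}$* if there are measurable maps $\psi_1,\dots,\psi_B$ such that
$$
\mathbb E\min_i|\psi_i(Y_t^j)-X_t^j|^2\le n^{-2a}\qquad\text{for all }j,t.
$$
The *local risk* is
$$
r_t^2=\frac1n\sum_{j=1}^n\mathbb E\operatorname{Var}(X_t^j\mid\Theta_t^j,Y_t^j).
$$

Thus $r_t^2$ is the error of the best estimator that is told the forecast $\Theta_t$ and discards the auxiliary sensors. For an estimate $\hat x$ of $X_t$, we write $\mathrm{MSE}_t=n^{-1}\mathbb E\|\hat x-X_t\|^2$.

### 3.2 Efficient filters

**Definition 3.3** (Efficiency). An estimator is *efficient* if it is computed by a randomized Boolean circuit of size polynomial in $n$, which reads its real inputs to polynomially many binary digits. For a filter at cycle $t$, the inputs are $M$ and $(Y_u,Z_u)_{u\le t}$. The circuit may depend arbitrarily on the model and on $M_0$, but not on $\Gamma$.

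This includes any ensemble filter that is run for polynomially many cycles at polynomial cost per cycle. Model evaluations and any training that uses $M$ count toward that cost.

**Assumption 3.4** (Learning with errors). Fix any integer $A\ge3$ and put $q=\ell^A$. Let $C\in\mathbb Z_q^{\ell^3\times\ell}$ and $S\in\mathbb Z_q^\ell$ be uniform. Let $W$ have i.i.d. $\mathcal N(0,\ell^2)$ entries, rounded to integers. Every polynomial-size circuit family distinguishes $(C,CS+W\bmod q)$ from a uniform pair with advantage $\ell^{-\omega(1)}$.

This is decisional LWE with polynomial modulus. It follows from the hardness, for polynomial-size quantum circuits, of approximating worst-case lattice problems within polynomial factors [20, 21].

## 4 Theory

We first show that the Bayesian filter is *accurate*. We then bound the *information* that an efficient algorithm can draw from the auxiliary sensors, and convert this bound into a lower bound on the *filtering error*.

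The two lemmas below concern a single measurement
$$
Z=\varphi(MX)+\sigma\zeta,\qquad M=M_0+\delta\Gamma,\qquad m=O(n/\log n). \tag{3}
$$
Here $n^{-1/2}\le\delta\le1$, the rows of $M_0$ have norm at most $\mu\delta$, and $\varphi$ is either the identity or the coordinatewise absolute value. Write $d_\varphi(x,x')=\|x-x'\|$ in the first case and $d_\varphi(x,x')=\min_\pm\|x\mp x'\|$ in the second. Model (2) corresponds to $\delta=n^{-1/2}$ and $\mu=n^b$.

Let $f_R$ denote coordinatewise clipping to $[-R,R]$. Since $(|x|-R)_+\le x^2/(4R)$, Assumption 3.1 gives
$$
\mathbb E|X_t^j-f_R(X_t^j)|^2\le K/(16R^2). \tag{4}
$$

### 4.1 Accuracy of the Bayesian filter

The local readings produce a list of candidate states, and the auxiliary readings select from it.

**Lemma 4.1** (Selection from a list). *Let $\mathcal L\subset\mathbb R^n$ be a random set of at most $B^n$ points, with $(X,\mathcal L)$ independent of $(\Gamma,\zeta)$. Suppose that $\min_{x\in\mathcal L}\|x-X\|\le\eta$ with probability $1-o(1)$. Let $\hat x$ minimize $\|\varphi(Mx)-Z\|_\infty$ over $\mathcal L$, and put $\rho=(\delta\eta(1+\mu)+2\sigma)\log n$. Then, for every $\Delta>0$,*
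$$
\mathbb P\bigl(d_\varphi(\hat x,X)>\Delta\bigr)\le B^n\Bigl(\frac{2\rho}{\delta\Delta}\Bigr)^m+o(1).
$$

*Proof.* Let $x^\circ\in\mathcal L$ be closest to $X$. With probability $1-o(1)$ we have $\|\zeta\|_\infty\le\log n$ and $\|M(x^\circ-X)\|_\infty\le\delta\eta(\mu+\log n)$. Comparing the residuals of $\hat x$ and $x^\circ$ then gives $\|\varphi(M\hat x)-\varphi(MX)\|_\infty\le\rho$.

Condition on $(X,\mathcal L)$ and fix $x\in\mathcal L$ with $d_\varphi(x,X)>\Delta$. Row $i$ satisfies this inequality only if $|M_i(x-X)|\le\rho$ or, for the absolute value, $|M_i(x+X)|\le\rho$. Each relevant variable is Gaussian with standard deviation at least $\delta\Delta$, so each event has probability at most $\rho/(\delta\Delta)$. The rows are independent, and a union bound over $\mathcal L$ finishes the proof. ∎

**Theorem 4.2** (Bayesian accuracy). *Suppose that Assumption 3.1 holds, that the local sensor has $B$ branches with accuracy $n^{-a}$, and that $\sigma\le n^{-a}$. If $\gamma(a-b)>\log B$, then the Bayesian filter satisfies $\sup_{t\ge1}\mathrm{MSE}_t\to0$.*

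*Proof.* Take $\mathcal L=\prod_j\{\psi_1(Y_t^j),\dots,\psi_B(Y_t^j)\}$. By Markov's inequality, Lemma 4.1 applies with $\eta=n^{1/2-a}\log n$. With $\Delta=\sqrt n/\log n$ we have $2\rho/(\delta\Delta)=O(n^{b-a}\log^3n)$. The failure probability is therefore at most
$$
\exp\bigl(n[\log B-\gamma(a-b)+o(1)]\bigr)+o(1)=o(1),
$$
uniformly in $t$. By (4), the estimate $f_R(\hat x)$ has MSE at most $2/\log^2n+8R^2\,o(1)+K/(8R^2)$. Let $R\to\infty$ slowly. The posterior mean has no larger MSE. ∎

### 4.2 The usable information in an accurate measurement

The next lemma is the main step. Its information bound has no leading-order dependence on the noise level.

**Lemma 4.3** (Usable information). *Suppose that Assumption 3.4 holds and that $n^{-a'}\le\sigma\le1$ for some fixed $a'$. Let $X=x_0+Ds$, where $s\in\{-1,1\}^n$, and where $x_0$ and the invertible matrix $D$ are functions of a random variable $T$. Let $(T,s)$ be independent of $(\Gamma,\zeta)$. Suppose that $\mu\ge0$ and $\Lambda,\varrho\ge1$ are polynomially bounded, that $\mathbb E\|X\|\le\varrho$, and that with probability $1-o(1)$,*
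$$
\|D^{-1}\|\le\Lambda,\qquad\|D\|+\|x_0\|\le2^n. \tag{5}
$$
*Then there is a pair $(\tilde M,\tilde Z)$, defined jointly with $(T,s)$, with the following properties.*

*(i) $I(s;\tilde M,\tilde Z\mid T)\le m\log\bigl((1+\mu)\Lambda\varrho\bigr)+o(n)$.*

*(ii) Let $\Phi$ be a uniformly bounded statistic computed by circuits of a fixed polynomial size, which may depend on $(T,s)$. Then $\mathbb E\Phi(M,Z)-\mathbb E\Phi(\tilde M,\tilde Z)\to0$.*

*Proof sketch.* At the scale $\tau=\delta/(\Lambda\log n)$, the matrix $MD$ is almost uniform modulo $\tau$. We replace its residues by an LWE matrix, which no efficient test detects. The residue of $\tilde MDs$ is then determined, up to an error below the noise, by $o(n)$ nats about $s$. Its integer part carries about $\log((1+\mu)\Lambda\varrho)$ nats per row. The complete proof is in Appendix A.1. ∎

Let $h_2$ be the binary entropy function on $[0,1/2]$, and let $d_H$ be Hamming distance.

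**Corollary 4.4** (Sign errors). *In Lemma 4.3, suppose that the bound in (i) is at most $\lambda n+o(n)$ and that $H(s\mid T)\ge\kappa n-o(n)$, where $\kappa>\lambda$. Let $\hat s\in\{-1,1\}^n$ be computed from $(M,Z)$ by polynomial-size circuits depending on $T$. Then*
$$
n^{-1}\,\mathbb E\min_\pm d_H(\pm\hat s,s)\ge h_2^{-1}(\kappa-\lambda)-o(1).
$$

*Proof.* Let $\tilde p\le1/2$ be the left side when the input is $(\tilde M,\tilde Z)$. The vector $s$ is determined by $\hat s$, one global sign and the error pattern. Hence $H(s\mid T,\tilde M,\tilde Z)\le\log2+nh_2(\tilde p)$. Part (i) gives $h_2(\tilde p)\ge\kappa-\lambda-o(1)$, and part (ii) transfers the bound to $(M,Z)$. ∎

### 4.3 A lower bound for efficient filters

A general sensor need not leave a binary ambiguity. We create one by pairing each coordinate with an independent posterior sample.

**Theorem 4.5** (Error of efficient filters). *Suppose that Assumptions 3.1 and 3.4 hold and that $n^{-a'}\le\sigma\le1$ for some fixed $a'$. For any dynamics and local sensor in (1), and any polynomially bounded cycle $t=t(n)$, every efficient filter satisfies*
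$$
\mathrm{MSE}_t\ \ge\ r_t^2-4\sqrt{K(2b+1)\gamma}-o(1).
$$

*Proof.* Write $X=X_t$ and $Z=Z_t$. Let $T_0$ consist of the earlier states, $\Theta_t$, all local readings up to cycle $t$, and $\zeta_1,\dots,\zeta_{t-1}$. Given $T_0$, the coordinates of $X$ are independent, and the law of $X^j$ depends only on $(\Theta_t^j,Y_t^j)$. Let $X'$ be a copy of $X$ that is conditionally independent of everything else given $T_0$.

*Binary ambiguity.* Put $\mathcal A=\{j:|X^j-X'^j|\ge2/\log n\}$. Let $T$ consist of $T_0$, all unordered pairs $\{X^j,X'^j\}$, and the values $X^j$ for $j\notin\mathcal A$. Define $x_0$, $s$ and a diagonal matrix $D$ by
$$
(x_0^j,D_{jj},s_j)=
\begin{cases}
\bigl(\tfrac12(X^j+X'^j),\ \tfrac12|X^j-X'^j|,\ \operatorname{sign}(X^j-X'^j)\bigr),&j\in\mathcal A,\\
(X^j-1,\ 1,\ 1),&j\notin\mathcal A.
\end{cases}
$$
Then $X=x_0+Ds$. Given $T$, the signs $(s_j)_{j\in\mathcal A}$ are independent and uniform, by exchangeability of each pair. Lemma 4.3 applies with $\Lambda=\log n$ and $\varrho=K^{1/4}\sqrt n$, and gives
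$$
I(s;\tilde M,\tilde Z\mid T)\le(b+\tfrac12)\gamma n+o(n). \tag{6}
$$

*Symmetrization.* Fix $R$ and write $f=f_R$. Let $\hat x$ be the output of the filter, and set
$$
\bar f=\mathbb E[f(X)\mid T_0],\qquad u=f(\hat x)-\bar f,\qquad w_j=|f(X^j)-f(X'^j)|.
$$
Conditional independence of $X'$ gives $\mathbb E\langle u,\bar f\rangle=\mathbb E\langle u,f(X')\rangle$. Since $f$ is 1-Lipschitz,
$$
n\,\mathrm{MSE}_t\ge\mathbb E\|f(\hat x)-f(X)\|^2
=\mathbb E\|f(X)-\bar f\|^2+\mathbb E\|u\|^2-2\,\mathbb E\langle u,f(X)-f(X')\rangle.
$$
For $j\in\mathcal A$ we have $f(X^j)-f(X'^j)=w_js_j$. The other coordinates contribute at most $4Rn/\log n$ to the inner product. Using (4) for the first term, we obtain
$$
\mathrm{MSE}_t\ge\Bigl(r_t-\frac{\sqrt K}{4R}\Bigr)_+^2+\mathbb E\Phi-o(1),\qquad
\Phi=\frac1n\Bigl(\|u\|^2-2\sum_{j\in\mathcal A}u_jw_js_j\Bigr). \tag{7}
$$

*Change of experiment.* The vector $u$ is computed from $(M,Z)$ by a polynomial-size circuit depending on $T$. Indeed, $\bar f$ and the local readings can be stored, and the earlier auxiliary readings can be recomputed from $M$ and $T_0$. Their rounded values are reproduced with probability $1-o(1)$, because they contain Gaussian noise of size $\sigma$. Also $|\Phi|\le12R^2$. By Lemma 4.3(ii), we may evaluate $\mathbb E\Phi$ on $(\tilde M,\tilde Z)$ at a cost of $o(1)$.

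Let $\bar s_j=\mathbb E[s_j\mid T,\tilde M,\tilde Z]$ for $j\in\mathcal A$, and $\bar s_j=0$ otherwise. Pinsker's inequality, conditional independence of the signs and (6) give
$$
\sum_j\mathbb E\bar s_j^2\le2I(s;\tilde M,\tilde Z\mid T)\le(2b+1)\gamma n+o(n).
$$
In this experiment, $u$ is a function of $(T,\tilde M,\tilde Z)$ and independent coins, and $w$ is a function of $T$. We may therefore replace $s_j$ by $\bar s_j$ in $\mathbb E\Phi$ and complete the square. Since $\mathbb Ew_j^4\le16K$ and $|\bar s_j|\le1$,
$$
\mathbb E\Phi(\tilde M,\tilde Z)\ge-\frac1n\sum_j\mathbb E\,w_j^2\bar s_j^2
\ge-\sqrt{16K}\,\sqrt{(2b+1)\gamma}-o(1).
$$
Insert this in (7), let $n\to\infty$, and then let $R\to\infty$, using $r_t\le K^{1/4}$. ∎

The loss $4\sqrt{K(2b+1)\gamma}$ does not depend on the accuracy exponent. We may first make it small by choosing $\gamma$, and then satisfy Theorem 4.2 by choosing $a$. This gives a dichotomy for sensors.

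**Corollary 4.6** (Sensor dichotomy). *Let $h:\mathbb R\to\mathbb R$ be continuous and strictly monotone on each of $B$ intervals that partition $\mathbb R$. Let $Y_t^j=h(X_t^j+\sigma\epsilon_t^j)$ with $\sigma>0$ and standard Gaussian $\epsilon_t^j$. Put $v_h=\mathbb E\operatorname{Var}(U\mid h(U))$ for $U\sim\mathcal N(0,1)$.*

*(i) If $v_h=0$, then for all linear-Gaussian dynamics the Kalman filter is exact after a coordinatewise transformation of the readings.*

*(ii) Suppose that $v_h>0$, that Assumption 3.4 holds, that the states are independent $\mathcal N(0,I_n)$, and that $M_0=0$. For every $\varepsilon>0$ there are $\gamma$ and $a$ such that, with $\sigma=n^{-a}$, the Bayesian MSE tends to zero, while every efficient filter has MSE at least $v_h-\varepsilon-o(1)$ over polynomial horizons.*

*Proof.* If $v_h=0$, there is a measurable $\psi$ with $\psi(h(u))=u$ for almost every $u$. Applying $\psi$ makes the model linear and Gaussian.

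For (ii), the sensor has $B$ branches with accuracy $\sigma$. The density of $X_t^j+\sigma\epsilon_t^j$ is at least $(1+\sigma^2)^{-1/2}$ times that of $U$. Hence $r_t\ge(1+\sigma^2)^{-1/4}\sqrt{v_h}-\sigma$. Choose $\gamma$ with $4\sqrt{3\gamma}\le\varepsilon$ and $a>\gamma^{-1}\log B$, and apply Theorems 4.2 and 4.5. ∎

## 5 Observation regimes

We apply the theory to three sign-blind models. The first uses the sensor of [1], the second isolates the number of auxiliary sensors, and the third has no linear readings at all.

### 5.1 Magnitude observation with a weak sign channel

The multimodal benchmark of [1] uses the local sensor
$$
Y^j=\bigl((X^j)^2,\ cX^j\bigr)+\sigma(\epsilon_1^j,\epsilon_2^j),\qquad c/\sigma=0.2.
$$
We keep this ratio and take $\sigma=n^{-2a}$, independent $\mathcal N(0,I_n)$ states, and $M_0=0$.

The two branches $\pm\sqrt{(Y_1^j)_+}$ have accuracy $\sqrt\sigma=n^{-a}$. To bound the local risk, reveal $|X^j|$ and put $V=0.2X^j+\epsilon_2^j$. The conditional mean of $X^j$ is then $|X^j|\tanh(0.2|X^j|V)$, so
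$$
r_t^2\ge1-0.04\,\mathbb E[(X^j)^4V^2]=0.856.
$$
Choose $\gamma$ with $4\sqrt{3\gamma}\le0.05$ and $a>\gamma^{-1}\log2$. The Bayesian MSE tends to zero. Under LWE, every efficient filter has MSE at least $0.8$ for large $n$, over any polynomial horizon. The prior variance is $1$.

This example favors a controlled flow in several ways. A Kalman update with $Z_t$ leaves an explicit Gaussian forecast, so the exact base drift is affine. The remaining energy is a sum of one-dimensional quartics. The exact filter forgets its past in one cycle. Nevertheless, no choice of control network, training rule or discretization of polynomial total cost gives an accurate ensemble mean.

Small noise can also arise by averaging. Hold $X\sim\mathcal N(0,I_n)$ fixed, and observe $(X^j)^2$ and $MX$ in each cycle with Gaussian noise of standard deviation $0.1$. After $t$ cycles, the averages have noise $0.1/\sqrt t$, and the full record can be simulated efficiently from them. Here the local risk is $1$. Thus, for every $\varepsilon>0$, there is a $\gamma$ for which the Bayesian MSE tends to zero after polynomially many cycles. Under LWE, efficient filters have MSE at least $1-\varepsilon-o(1)$ at every polynomial time.

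### 5.2 The number of auxiliary sensors

For pure magnitude observations, the bound of Lemma 4.3 is nearly attained.

**Theorem 5.1** (Sensor count). *Let $X\sim\mathcal N(0,I_n)$, $Y=|X|+\sigma\epsilon$ and $Z=MX+\sigma\zeta$, with standard Gaussian noises, $M$ as in (2), and $\sigma=n^{-a}$ for a fixed $a>0$.*

*(i) If $\gamma(a-b)>\log2$, the Bayesian MSE tends to zero for every design.*

*(ii) If $\gamma(b+\frac12)<\log2$ and Assumption 3.4 holds, then for every design, every efficient estimator has MSE at least $c(\gamma,b)-o(1)$, where $c(\gamma,b)>0$.*

*(iii) If $\gamma(b-\frac12)>\log2$ and $a\ge b-\frac12$, there is a design with exponent $b$ for which an efficient estimator has MSE tending to zero.*

The proof is in Appendix A.2. With the best design and sufficient accuracy, an efficient estimator thus extracts between $(b-\frac12)\log n$ and $(b+\frac12)\log n$ nats per sensor. For a Gaussian design, (i) and (ii) give a gap for suitable $\gamma$ as soon as $a>1/2$.

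### 5.3 Gaussian phase retrieval

We finally remove both the coordinatewise structure and the linear readings.

**Theorem 5.2** (Noisy phase retrieval). *Let $x\sim\mathcal N(0,I_n/n)$. Let $A\in\mathbb R^{(n+m)\times n}$ have i.i.d. standard Gaussian entries, with $m=\lfloor\gamma n/\log n\rfloor$. The data are $A$ and*
$$
y=|Ax|+n^{-a}\epsilon,\qquad\epsilon\sim\mathcal N(0,I_{n+m}),
$$
*where $a>0$ is fixed. Write $d(\hat x,x)=\min_\pm\|\hat x\mp x\|$.*

*(i) If $\gamma(a-\frac12)>\log2$, some estimator has $d(\hat x,x)\le1/\log n$ with probability $1-o(1)$.*

*(ii) If $\gamma<2\log2-1$ and Assumption 3.4 holds, every efficient estimator has*
$$
\mathbb E\min\{d(\hat x,x)^2,1\}\ge c(\gamma)-o(1),\qquad c(\gamma)>0.
$$

*Both conditions on $\gamma$ hold for $\gamma=1/3$ and $a=3$.*

The signs are now dependent, so Theorem 4.5 does not apply. A determinant computation shows that the first $n$ magnitudes leave at least $(\log2-\frac12)n-o(n)$ nats of uncertainty about them, and Corollary 4.4 then gives the result. The proof is in Appendix A.3.

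## 6 Discussion

Under LWE, the difficulty of implicit data assimilation persists when the forecast is Gaussian, the energy is known and the filter is stable. Accurate many-to-one sensors pose a discrete decoding problem, and a few generic measurements determine its solution without making it computable. A polynomial-cost guarantee for controlled-flow filters must therefore use further structure,, such as locality, convexity, larger noise or more redundancy.

The results do not conflict with the experiments in [1]. The multimodal benchmarks there have moderate dimension, fixed noise and no coupling between coordinates.

Three questions remain open. First, our gaps need inverse-polynomial noise, or repeated readings of a fixed state, and we do not treat a single cycle with constant noise and bounded condition number. Second, Theorem 5.2 reaches $n+\Theta(n/\log n)$ measurements, and not the whole conjectured hard range up to $1.128n$. Third, our bounds charge for training on the realized operator $M$. They do not exclude a small control network that can be found only by superpolynomial training.

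## Appendix A. Deferred proofs

### A.1 Proof of the usable-information lemma

The event (5) is determined by $T$. On its complement we set $(\tilde M,\tilde Z)=(0,0)$. This contributes nothing to (i) and $o(1)$ to (ii), so we work on (5) below. Put
$$
\ell=\lfloor\sqrt n\rfloor,\qquad\nu=\delta/\Lambda,\qquad\tau=\nu/\log n\le1.
$$
Choose a fixed integer $A\ge3$ such that $q=\ell^A\ge n^2/\sigma$ for large $n$.

**Construction.** Given $G\in\mathbb Z_q^{m\times n}$, we build a measurement $(M_G,Z_G)$. Draw $v\in\mathbb Z_q^n$ and $\theta\in[0,1)^{m\times n}$ uniformly and independently, and set
$$
\hat G=(G+\mathbf 1v^{\mathsf T}+\theta)/q\pmod 1.
$$
Since $D^{\mathsf T}D\succeq\Lambda^{-2}I$, we can draw a Gaussian matrix $P$ with mean $M_0D$ and independent rows of covariance $\delta^2D^{\mathsf T}D-\nu^2I$.

Let $p_\nu$ be the $\mathcal N(0,\nu^2)$ density, and put $\Pi(x)=\tau\sum_{l\in\mathbb Z}p_\nu(x+l\tau)$. Independently for each entry, choose $N_{ij}$ from the coset $\tau\hat G_{ij}-P_{ij}+\tau\mathbb Z$, giving the point $x$ probability $\tau p_\nu(x)/\Pi(x)$. Define
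$$
M_G=(P+N)D^{-1},\qquad Z_G=\varphi(M_GX)+\sigma\zeta.
$$
By construction,
$$
M_GD\equiv\tau\hat G\pmod\tau. \tag{8}
$$

We consider two laws for $G$, both independent of all the other inputs. In the *uniform case*, $G$ is uniform. In the *lossy case*, $G=CS+W\bmod q$, where $C\in\mathbb Z_q^{m\times\ell}$ and $S\in\mathbb Z_q^{\ell\times n}$ are uniform and $W$ has the integer entries of Assumption 3.4. We define $(\tilde M,\tilde Z)=(M_G,Z_G)$ in the lossy case.

**The law of the matrix.** Poisson summation gives
$$
\sup_x|\Pi(x)-1|\le2\sum_{l\ge1}\mathrm e^{-2\pi^2l^2\log^2n}\le n^{-3}
$$
for large $n$. If its coset is uniform, $N_{ij}$ has density $p_\nu/\Pi$. If instead $N$ had i.i.d. $\mathcal N(0,\nu^2)$ entries independent of $P$, then $(P+N)D^{-1}$ would have exactly the law of $M$, given $(T,s)$. This has two consequences.

(a) In the uniform case, all the cosets are independent and uniform given $(T,s,P)$. The conditional density of $M_G$ given $(T,s)$ is therefore within a factor $1+O(1/n)$ of that of $M$. Hence $(T,s,M_G,Z_G)$ and $(T,s,M,Z)$ are $o(1)$ apart in total variation.

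(b) In both cases, each individual row of $\hat G$ is uniform, because of $v$ and $\theta$. Given $(T,s)$, each row of $M_G$ therefore has density at most twice that of the corresponding row of $M$.

**Proof of (ii).** Fix all the random inputs other than $G$, including one uniform variable for each choice of $N_{ij}$. Then $N_{ij}$ is a function of $G_{ij}$ alone, and can be stored in a table with $q=n^{O(1)}$ entries. The pair $(M_G,Z_G)$ is obtained from these tables and stored constants by matrix arithmetic and one application of $\varphi$.

Suppose that $\Phi$ reads $p$ binary digits. By (b), each entry of $M_G$ has density at most twice a Gaussian density of variance $\delta^2$. Each entry of $Z_G$ is conditionally Gaussian with variance $\sigma^2$. Thus, in both cases and with probability $1-o(1)$, no entry is within $2^{-p-n}$ of a rounding boundary, and all the numbers used have magnitude $2^{O(n)}$. Polynomial working precision then reproduces the input of $\Phi$ exactly.

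It follows that, up to $o(1)$ in expectation, $G\mapsto\Phi(M_G,Z_G)$ is a mixture of circuits of a fixed polynomial size. The mixing law does not depend on $G$. By Assumption 3.4 and a hybrid argument over the $n$ columns, the uniform and lossy laws of $G$ are indistinguishable to such circuits. The same holds for bounded statistics, by comparing them with a random threshold. Together with (a), this proves (ii).

**Proof of (i).** Let $\omega$ collect $C,S,W,v,\theta$ and the independent seeds used for $P$ and $N$. It is independent of $(T,s)$, and $\tilde M$ is a function of $(T,\omega)$. Therefore
$$
I(s;\tilde M,\tilde Z\mid T)\le I(s;\tilde Z\mid T,\omega).
$$
Define
$$
\chi=(Ss,\ v^{\mathsf T}s)\bmod q,\qquad e=\frac\tau q(W+\theta)s,\qquad L=\Bigl\lfloor\frac{\tilde MX-e}{\tau}\Bigr\rfloor\in\mathbb Z^m,
$$
and set them to zero off the event (5). Since $s$ is an integer vector, (8) gives
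$$
\tilde MX-e\equiv\tilde Mx_0+\frac\tau q\bigl(C(Ss)+\mathbf 1\,v^{\mathsf T}s\bigr)\pmod\tau.
$$
Thus $\tilde MX-e$ is a function of $(T,\omega,\chi,L)$. Conditionally on these variables, compare the law of $\tilde Z$ given $s$ with $\mathcal N(\varphi(\tilde MX-e),\sigma^2I)$. Mutual information is at most the mean relative entropy to any such reference law. As $\varphi$ is 1-Lipschitz,
$$
I(s;\tilde Z\mid T,\omega)\le H(\chi)+H(L)+\frac{\mathbb E\|e\|^2}{2\sigma^2}. \tag{9}
$$

The first term is at most $(\ell+1)\log q=o(n)$. By Cauchy–Schwarz, $\mathbb Ee_i^2=O(\tau^2n^3/q^2)=O(\tau^2\sigma^2/n)$, so the last term is $O(1)$. For the middle term, (b) gives
$$
\mathbb E|\tilde M_iX|\le2\,\mathbb E|M_iX|\le2\delta(1+\mu)\varrho,
$$
and hence
$$
\mathbb E|L_i|\le2(1+\mu)\Lambda\varrho\log n+O(1).
$$
An integer variable satisfies $H(L_i)\le\log(1+\mathbb E|L_i|)+2$, by comparison with a geometric law. Therefore
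$$
H(L)\le m\log\bigl((1+\mu)\Lambda\varrho\bigr)+O(m\log\log n).
$$
Since $m=O(n/\log n)$, the last term is $o(n)$, and (9) proves (i). ∎

### A.2 Proof of the sensor-count theorem

Part (i) is Theorem 4.2 with the branches $\pm Y^j$.

For (ii), put $\mathcal A=\{j:|X^j|\ge1/\log n\}$. Let $T$ consist of $|X|$, $\epsilon$ and the signs outside $\mathcal A$. Define $x_0$, $s$ and a diagonal matrix $D$ by
$$
(x_0^j,D_{jj},s_j)=
\begin{cases}
(0,\ |X^j|,\ \operatorname{sign}X^j),&j\in\mathcal A,\\
(X^j-1,\ 1,\ 1),&j\notin\mathcal A.
\end{cases} \tag{10}
$$
Then $H(s\mid T)=n\log2-o(n)$. Lemma 4.3 applies with $\Lambda=\log n$ and $\varrho=\sqrt n$, so $\lambda=\gamma(b+\frac12)$. Put $p_0=h_2^{-1}(\log2-\lambda)>0$.

Given an efficient $\hat x$, take $\hat s_j=\operatorname{sign}\hat x^j$ on $\mathcal A$ and $\hat s_j=1$ elsewhere. For every $z>0$,
$$
d_H(\hat s,s)\le\#\{j:|X^j|\le z\}+z^{-2}\|\hat x-X\|^2. \tag{11}
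$$
Corollary 4.4 gives $p_0-o(1)\le z+z^{-2}\mathrm{MSE}$. Taking $z=p_0/2$ yields $\mathrm{MSE}\ge p_0^3/8-o(1)$.

For (iii), divide the coordinates into $m$ blocks of size at most $k=\lceil n/m\rceil$. Let row $i$ of $M_0$ be $n^{b-1/2}u_i$, where $u_i$ is a uniformly random unit vector supported on block $i$. On that block, enumerate the sign choices for $Y$. There are at most $2^k=n^{(\log2)/\gamma+o(1)}$ of them. Select the candidate $\hat x$ minimizing $|n^{b-1/2}u_i\cdot\hat x-Z_i|$.

Fix a block. With probability $1-o(1)$, we have $|n^{-1/2}\Gamma_iX+\sigma\zeta_i|\le\log n$. Since $a\ge b-\frac12$, the candidate with the true signs then has residual at most $2\log n$, again with probability $1-o(1)$. The selected candidate consequently satisfies
$$
|u_i\cdot(\hat x-X)|\le3n^{1/2-b}\log n.
$$
The candidates are independent of $u_i$. A given candidate at distance at least $1/\log n$ from the true block satisfies this inequality with probability $O(\sqrt k\,n^{1/2-b}\log^2n)$. The union bound tends to zero because $\gamma(b-\frac12)>\log2$.

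Clipping as in Theorem 4.2 gives MSE $o(1)$ on average over $(u_i)$. Fix a realization that does at least as well as the average. ∎

### A.3 Proof of the phase-retrieval theorem

Let $A_1$ be the first $n$ rows of $A$, and let $M$ be the remaining rows. Split $y$ and $\epsilon$ in the same way, and write $z=A_1x$ and $\sigma=n^{-a}$. The last $m$ readings have the form (3), with $\varphi=|\cdot|$, $\delta=1$ and $\mu=0$.

We use two standard facts. First, $\|A_1\|\le3\sqrt n$ with probability $1-o(1)$. Second, for a fixed unit vector $u$, the norm $\|A_1^{-1}u\|$ has the law of $1/|U|$ with $U\sim\mathcal N(0,1)$. Indeed, by rotation invariance it is distributed as the reciprocal of the distance from one row to the span of the others. In particular, $\|A_1^{-1}\|\le n^3$ with probability $1-o(1)$.

**Recovery.** Take
$$
\mathcal L=\{A_1^{-1}(s'\circ y_1):s'\in\{-1,1\}^n\},
$$
where $\circ$ is the entrywise product. For $s'=\operatorname{sign}z$, the error is $\sigma A_1^{-1}(s'\circ\epsilon_1)$. The vector $s'\circ\epsilon_1$ is standard Gaussian and independent of $A_1$. With probability $1-o(1)$, the error is therefore at most $\eta=n^{1/2-a}\log n$. Lemma 4.1 with $\Delta=1/\log n$ bounds the failure probability by
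$$
2^n\bigl(O(n^{1/2-a}\log^3n)\bigr)^m+o(1).
$$
This tends to zero when $\gamma(a-\frac12)>\log2$, which proves (i).

**Entropy of the signs.** Write $\mathsf h$ for differential entropy. Given $A_1$, the vector $z$ is Gaussian with covariance $A_1A_1^{\mathsf T}/n$. By Gram–Schmidt, $\det(A_1A_1^{\mathsf T})$ is a product of independent $\chi^2_j$ variables, $j=1,\dots,n$. Since $\mathbb E\log\chi_j^2\ge\log j-2/j$, Stirling's formula gives
$$
\mathsf h(z\mid A_1)\ge\frac n2\log(2\pi\mathrm e)-\frac n2-O(\log n).
$$
Each $z_j$ is symmetric with variance one, so
$$
\mathsf h(|z|\mid A_1)\le\sum_j\mathsf h(|z_j|)\le\frac n2\log(2\pi\mathrm e)-n\log2.
$$
The map $z\mapsto(|z|,\operatorname{sign}z)$ is a piecewise isometry. Subtracting the two bounds gives
$$
H(\operatorname{sign}z\mid A_1,|z|)\ge(\log2-\tfrac12)n-O(\log n). \tag{12}
$$

**Hardness.** Put $\mathcal A=\{j:|z_j|\ge1/\log n\}$, so that $\mathbb E|\mathcal A^c|=o(n)$. Let $T$ consist of $A_1$, $|z|$, $\epsilon_1$ and the signs outside $\mathcal A$. Apply (10) to $z$ to write $z=z_0+D's$. Then
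$$
x=A_1^{-1}z_0+Ds,\qquad D=A_1^{-1}D'.
$$
Condition (5) holds with $\Lambda=3\sqrt n\log n$, and $\mathbb E\|x\|\le1$. Lemma 4.3 therefore gives $\lambda=\gamma/2$. Revealing the signs outside $\mathcal A$ costs $o(n)$ nats, so (12) gives $\kappa=\log2-\frac12$. The hypothesis on $\gamma$ is exactly $\lambda<\kappa$. Put $p_0=h_2^{-1}(\kappa-\lambda)>0$.

For an efficient $\hat x$, take $\hat s=\operatorname{sign}(A_1\hat x)$, with the product evaluated to accuracy $2^{-n}$. As in (11), for $0<r\le1$ and on the event $\|A_1\|\le3\sqrt n$,
$$
\frac1n\min_\pm d_H(\pm\hat s,s)\le\frac{|\mathcal A^c|+\#\{j:|z_j|\le r\}}n+\frac9{r^2}\min\{d(\hat x,x)^2,1\}+o(1).
$$
Each $z_j$ converges in law to $\mathcal N(0,1)$, so $\mathbb P(|z_j|\le r)\le r+o(1)$. Take expectations, apply Corollary 4.4 and set $r=p_0/2$. This yields
$$
\mathbb E\min\{d(\hat x,x)^2,1\}\ge p_0^3/72-o(1),
$$
which proves (ii). ∎
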